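# The Exact Error Limit of Sliding-Window Deep Koopman Learning for Nondegenerate Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Koopman methods for time-varying systems learn a dictionary of observables and refit a lifted matrix on a sliding window. This paper determines their exact accuracy limit as the lifted dimension $r$ tends to infinity. We consider smooth maps with invertible Jacobians on a compact $n$-dimensional domain or torus, uniformly distributed states in the infinite-data limit, and a time variation that moves distinct states independently. The loss is the mean-square one-step residual of the whitened observables. We prove an explicit asymptotic formula for the loss of an arbitrary sequence of dictionaries. The dictionary enters only through its leverage and a density on position–frequency space. The window duration $\tau\to0$ enters only through $\lambda=\lim\tau r^{1/n}$. This yields the exact limit of the optimal loss over all dictionaries, and hence over networks of any width. For $\lambda=\infty$, every fitted model collapses to the zero predictor. For $\lambda=0$, the optimum is an isoperimetric constant and the value of an infinite-dimensional linear program, and it is strictly positive on the torus. For a forced phase oscillator we compute it in closed form. Near a hyperbolic automorphism of the two-torus with Lyapunov exponent $\chi$, under nondegenerate area-preserving drift over a horizon $\delta\to0$, it equals $(\chi+o(1))/\log(1/\delta)$.

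**Keywords:** Koopman operator; deep neural network; nonlinear time-varying system; sliding window; fundamental limits.

## 1. Introduction

Koopman methods replace a nonlinear system by a linear model for a vector of observables. Extended dynamic mode decomposition (EDMD) [2] fits this model by least squares, and neural networks are often used to choose the observables [3]. For time-varying plants, the fit is updated online [4,5].

Zhang, Ren, Duan, Sun and Chen [1] combine learned observables, a sliding window and a predictive controller whose guarantee depends on the lifted residual. They point out a conflict. Convergence of EDMD calls for a large lifted dimension $r$, least squares then needs at least $r$ snapshots, and a long window contains outdated data. Following [5], they appeal to wide networks to make the residual vanish. This raises a basic question: *how small can the residual be, for the best dictionary and a given window?*

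Existing results do not answer it. Strong convergence of EDMD [6] concerns each fixed observable, whereas a lifted model must also predict the observables added as $r$ grows. Variational scores [7], invariance indices [8,9] and spectral residuals [10] assess a given dictionary or serve as training objectives. Exact embeddings of controlled systems are studied in [11]. Krishnan and Deka [12] show that one fixed dictionary, shared by a family of systems, has a projection error that no choice of matrices removes. To our knowledge, the optimum over all large dictionaries has not been determined.

We determine it for the whitened mean-square loss with uniformly distributed data, under the smoothness and nondegeneracy conditions of Section 2. The contributions are as follows.

- First, we prove a limit law for the loss of every sequence of square-integrable dictionaries (Theorem 1).
- Second, we obtain the exact limit of the optimal loss and construct dictionaries that attain it (Theorem 2). The critical window duration has order $r^{-1/n}$ (Corollary 1).
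- Third, for shorter windows we reduce the nonconvex learning problem to a linear program (Theorem 3). We solve it in two examples, one of which quantifies the benefit of retraining the observables.

Two tools are borrowed. The density of a dictionary is a Wigner measure in the sense of Lions and Paul [13], and Lemma 2 adapts the velocity averaging argument of kinetic theory [14,15]. For volume-preserving maps, a positive error floor is related to non-amenability [16] and to spectral gaps for the motion of pairs of points [17]. Those notions lead to bounds. The exact value comes from showing that time variation eliminates the contribution of every length scale except $r^{-1/n}$.

Section 2 states the problem. Section 3 gives the limit law, Section 4 optimizes it, and Section 5 treats the examples. Section 6 concludes, and the proofs are in the appendices.

*Notation.* The Euclidean, $L^2$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $a_+=\max(a,0)$, $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\hat\phi(\xi)=\int\phi(z)e^{-2\pi i\xi^\top z}dz$. Constants $C$ never depend on $r$ or on the dictionary.

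## 2. Problem formulation

Consider the system
$$x_{k+1}=f_{t_k}(x_k),\qquad t_k=k\Delta t\in[0,1].$$
The state space $\Omega$ is either $\mathbb T^n$ or a compact subset of $\mathbb R^n$ with volume one and boundary of measure zero. The map $(t,x)\mapsto f_t(x)$ is smooth near $[0,1]\times\Omega$, the Jacobian $Df_t$ is invertible, and $f_t(\Omega)\subset\Omega$. The maps may describe a controlled plant under a given feedback law.

A *dictionary* is a function $g\in L^2(\Omega,\mathbb R^r)$ with $\int_\Omega gg^\top dx=I_r$. Any linearly independent observables can be whitened in this way. Some normalization is necessary, since scaling $g$ down would otherwise remove the residual.

A window of $w$ snapshots has duration $\tau=w\Delta t$. The relative ages of the snapshots are weighted by a bounded probability density $\nu$ on $[0,1]$. The plain sliding window has $\nu=1$. We work in the infinite-data limit with states uniform on $\Omega$, so that windowed EDMD returns
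$$A_t=\int_0^1\nu(s)M_{t-\tau s}\,ds,\qquad M_t=\int_\Omega g(f_t(x))g(x)^\top dx .$$
Its loss per observable is
$$\mathcal L(g,\tau)=\frac1r\int_0^1\!\int_\Omega\|g(f_t(x))-A_tg(x)\|^2\,dx\,dt. \tag{1}$$
For $\tau=0$, the matrix $A_t=M_t$ is optimal at every time. Thus $\mathcal L(g,0)$ is a lower bound for every rule that updates the matrices.

The *leverage* of $g$ is the probability density $\Lambda_g=\|g\|^2/r$. Let $\sigma$ be the density of $f_t(x)$ when $t$ and $x$ are uniform. It is bounded, and the zero predictor has loss $\int\sigma\Lambda_g$. This equals one for volume-preserving maps.

The time variation is described by the vector field
$$X_t(x)=Df_t(x)^{-1}\partial_tf_t(x).$$

**Assumption 1.** For all $x\ne y$ in $\Omega$, all $v\in\mathbb R^n\setminus\{0\}$ and all $(\alpha,\beta)\in\mathbb R^{2n}\setminus\{0\}$, the functions
$$t\mapsto\alpha^\top X_t(x)+\beta^\top X_t(y),\qquad t\mapsto\alpha^\top X_t(x)+\beta^\top DX_t(x)v$$
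are nonzero for almost every $t\in[0,1]$.

**Remark 1.** For analytic systems, Assumption 1 says that the variation moves any two distinct, or infinitesimally close, states in $2n$ independent directions over time. It excludes frozen systems and drift of the form $f_0(x)+a(t)$.

An analytic system on the torus, or one mapping $\Omega$ into its interior, satisfies it after a $C^1$-small perturbation. Let $Z_j$ be a basis of the affine vector fields, or of the trigonometric fields of degree at most one. Precompose $f_t$ with $\mathrm{id}+(\varepsilon/N)\sum_j\sin(2\pi jNt)Z_j$. Then $\int_0^1X_t\cos(2\pi jNt)\,dt\to\pi\varepsilon jZ_j$ in $C^1$ as $N\to\infty$. The fields $Z_j$ have the required spanning property, which is open by compactness.

The **objectives** are:

1. to evaluate (1) for arbitrary dictionaries as $r\to\infty$;
2. to find the smallest limiting loss and dictionaries that achieve it.

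## 3. Error of sliding-window learning

### 3.1 Preliminaries

Put $h=r^{-1/n}$ and define the local correlation
$$p_g(x,v)=\frac1r\,g(x)^\top g(x+hv).$$
In the Euclidean case, $g$ is extended by zero. On the torus, we set $p_g=0$ when $hv\notin[-\frac12,\frac12]^n$. A sequence of dictionaries $g_r$ has *density* $\rho$ if $p_{g_r}$ converges weakly in $L^2(\Omega\times\mathbb R^n)$ to
$$p(x,v)=\int\rho(x,\xi)e^{2\pi i\xi^\top v}d\xi. \tag{2}$$
Thus $\rho(x,\xi)$ is the fraction of the waves near position $x$ and frequency $\xi/h$ that the dictionary contains. On the circle, the first $r$ Fourier modes have density $\mathbf 1_{\{|\xi|\le1/2\}}$. Indicators of $r$ equal intervals have density $(\sin\pi\xi/\pi\xi)^2$.

**Lemma 1.** Every sequence of dictionaries with $r\to\infty$ has a subsequence with a density. Every density is even in $\xi$ and satisfies $0\le\rho\le1$. Moreover,
$$\iint a(x)\rho(x,\xi)\,d\xi\,dx\le\liminf_r\int a\Lambda_{g_r} \tag{3}$$
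for every bounded measurable $a\ge0$.

The proof is in Appendix A.

### 3.2 The limit law

Define the induced map on positions and frequencies, a weight, and the window response:
$$F_t(x,\xi)=\big(f_t(x),Df_t(x)^{-\top}\xi\big),\quad J_t=|\det Df_t|^{-1},\quad G=1-|1-\hat\nu|^2 .$$
For $0\le\lambda<\infty$, let
$$\mathcal G_\lambda(\rho)=\int_0^1\!\iint_{\Omega\times\mathbb R^n}J_t\,G(\lambda\xi^\top X_t)\;\rho\;(\rho\circ F_t)\,d\xi\,dx\,dt, \tag{4}$$
and set $\mathcal G_\infty=0$.

**Theorem 1** (Limit law). Suppose Assumption 1 holds. Let $\tau_r\ge0$ satisfy $\tau_r\to0$ and $\tau_rr^{1/n}\to\lambda\in[0,\infty]$. For every sequence of dictionaries with density $\rho$,
$$\mathcal L(g_r,\tau_r)=\int_\Omega\sigma\Lambda_{g_r}-\mathcal G_\lambda(\rho)+o(1).$$
If $\lambda=\infty$, then also $r^{-1}\int_0^1\|A_t\|_F^2\,dt\to0$.

The proof is in Appendix B. By Lemma 1, the theorem applies to every sequence after passing to subsequences.

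Each factor in (4) has a direct meaning. A wave at the successor state belongs to the dictionary with weight $\rho\circ F_t$. Its pullback can be represented with weight $\rho$. Over one window its phase turns through $\lambda\xi^\top X_t$ cycles, and $G$ measures the resulting cost of outdated data. No other feature of the dictionary affects $\mathcal G_\lambda$.

**Remark 2** (Finite data). Suppose that $\Lambda_g\le K<\infty$ and that the window contains $w$ independent snapshots, with uniform states and ages drawn from $\nu$. If $w/(r\log r)\to\infty$, the empirical Gram matrix approaches $I_r$ in spectral norm, in probability [18]. The empirical cross matrix has mean $A_t$ and total variance at most $K^2r^2/w=o(r)$. Hence, at each time, the sample EDMD matrix $\hat A_t$ satisfies $\|\hat A_t-A_t\|_F^2/r\to0$ in probability.

## 4. Optimal dictionary design

### 4.1 The optimal loss

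Fix $K\in(1,\infty]$ and consider dictionaries with $\Lambda_g\le K$. A finite $K$ limits how far the observables can concentrate, for example on states that the system leaves at once. The choice $K=\infty$ imposes no restriction.

Let $\mathcal A_K$ be the set of functions $\rho$, even in $\xi$, such that
$$0\le\rho\le1,\qquad\iint\rho=1,\qquad\int\rho(x,\xi)\,d\xi\le K.$$
Define
$$\mathcal J_\lambda(\rho)=\iint\sigma(x)\rho(x,\xi)\,d\xi\,dx-\mathcal G_\lambda(\rho).$$

**Theorem 2** (Exact optimum). Under Assumption 1, with $\tau_r$ and $\lambda$ as in Theorem 1,
$$\lim_{r\to\infty}\ \inf_{g:\,\Lambda_g\le K}\mathcal L(g,\tau_r)=\mathcal L^*_\lambda(K):=\inf_{\rho\in\mathcal A_K}\mathcal J_\lambda(\rho).$$
Every $\rho\in\mathcal A_K$ is the density of a sequence of piecewise trigonometric dictionaries with leverage at most $K$ and limiting loss $\mathcal J_\lambda(\rho)$.

**Corollary 1** (Critical window). Under the same hypotheses, some dictionaries improve on the zero predictor by a nonvanishing amount if and only if $\lambda<\infty$.

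Both proofs are in Appendix C. Combined with the rank requirement $w\ge r$, Corollary 1 limits the useful lifted dimension to $r=O(\Delta t^{-n/(n+1)})$.

The loss is continuous under $L^2$ perturbations of $g$. Therefore $\mathcal L_\lambda^*(\infty)$ is also the limiting optimum over any dense class of networks. Appending the state coordinates changes neither the density nor the limiting loss, so exact linear reconstruction of the state costs nothing when $K=\infty$.

### 4.2 Short windows

Since $G\le1=G(0)$, the case $\lambda=0$ is the most favorable one.

**Theorem 3** (Isoperimetric formula). Under Assumption 1,
$$\mathcal L_0^*(K)=\inf_{R:\,\mathbf 1_R\in\mathcal A_K}\int_0^1\!\iint_{F_t^{-1}(R)\setminus R}J_t
\;=\;\inf_m\int_0^1\!\int_{\Omega\times S^{n-1}}J_t\,(m\circ F_t-m)_+ . \tag{5}$$
Here $m(x,\xi)\ge0$ is even and homogeneous of degree $-n$ in $\xi$, with $\int_{\Omega\times S^{n-1}}m=1$ and $\int_{S^{n-1}}m(x,\cdot)\le K$. If $\Omega=\mathbb T^n$, then $\mathcal L_0^*(\infty)>0$.

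The proof is in Appendix D. The last problem in (5) becomes a linear program once a slack variable replaces the positive part. A feasible $m$ prescribes the dictionary of all local waves in $\{nm>1\}$, that is, all waves below a cutoff that depends on position and direction.

For volume-preserving diffeomorphisms, let $T_t$ be the map that $F_t$ induces on $\Omega\times S^{n-1}$. Then (5) reads
$$\mathcal L_0^*(K)=\inf_m\int_0^1d_{\rm TV}\big(m,(T_t)_*m\big)\,dt, \tag{6}$$
where $d_{\rm TV}(m,m')=\sup_E|m(E)-m'(E)|$.

**Remark 3.** If $\|Df_t\|\le1$ everywhere, a ball of frequencies gives zero in (5). The floor on the torus is caused by time variation. For a frozen map $f$, the span of $\psi,\psi\circ f,\dots,\psi\circ f^{r-1}$ has a residual of rank at most one. When these functions are independent, its loss is $O(1/r)$.

## 5. Examples

The proofs for this section are in Appendix E.

### 5.1 A forced phase oscillator

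**Proposition 1.** On $\mathbb T$, let $f_t(x)=x+\omega+\frac a{2\pi}\sin2\pi(x-t)$ with $0<a<1$. Assumption 1 holds, and for every $K\in(1,\infty]$,
$$\mathcal L_0^*(K)=\frac12-\frac{\arccos a}{\pi\sqrt{1-a^2}} .$$
The Fourier dictionary attains this limit.

For $a=\frac12$ the value is about $0.115$. In the limit, no learned dictionary and no rule for updating the matrices does better.

### 5.2 Retraining near a chaotic map

The algorithm in [1] also retrains the observables. A dictionary that is kept only for a time $\delta$ must serve the family $(f_{\delta t})_{0\le t\le1}$.

**Proposition 2.** Let $f_t$ be area-preserving diffeomorphisms of $\mathbb T^2$ that satisfy Assumption 1. Let $f_0$ be a linear automorphism with eigenvalues $e^{\pm\chi}$, $\chi>0$. Suppose that, in its eigenbasis, neither off-diagonal entry of $DX_0$ vanishes along an entire orbit of $f_0$. Then, for the family $(f_{\delta t})$,
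$$\mathcal L_0^*(K)=\frac{\chi+o(1)}{\log(1/\delta)}\qquad(\delta\to0).$$

Thus halving the loss asymptotically requires squaring the retraining interval.

The orbit condition holds for $f_0=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ and $X_0=(0,\sin2\pi x_1)$. Both entries are nonzero multiples of $\cos2\pi x_1$. The first coordinate along an orbit obeys $a_{k+1}=3a_k-a_{k-1}$ modulo one, so it cannot remain in $\{\frac14,\frac34\}$.

## 6. Conclusion

Under nondegenerate time variation, the loss of sliding-window Koopman learning has an explicit large-$r$ limit, as does its optimum over all dictionaries. The window must be of order $r^{-1/n}$ or shorter, and even exact matrix updates leave the isoperimetric loss (5). These results concern the average over all whitened observables, with uniformly distributed data. They do not bound the error of an individual observable. Small fixed $r$, data from a single trajectory, and variation that violates Assumption 1 are not covered.

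## Appendix A. Proof of Lemma 1

The function $P(x,y)=g(x)^\top g(y)$ is the kernel of an orthogonal projection of rank $r$. Hence $\iint P^2=r$ and $\|p_g\|_2=1$, which gives a weakly convergent subsequence.

For complex $\phi\in C_c^\infty(\mathbb R^n)$, put
$$q_r(y)=h^n\Big\|\int g(y+hz)\phi(z)\,dz\Big\|^2=\iint\phi(z)\overline{\phi(z+v)}\,p_g(y+hz,v)\,dz\,dv.$$
Then $q_r$ converges weakly to $\int\rho(y,\xi)|\hat\phi(\xi)|^2d\xi$. Bessel's inequality gives $0\le q_r\le\|\phi\|_2^2$. Letting $|\hat\phi|^2$ run through translates of an approximate identity shows that $0\le\rho\le1$. Since $p$ and $\rho$ are both real, $\rho$ is even.

Now take $\phi\ge0$ with $\int\phi=1$, and replace $g$ by $\sqrt a\,g$ in $q_r$. Jensen's inequality gives $\int q_r\le\int a\Lambda_g$. The new local correlation is $\sqrt{a(x)a(x+hv)}\,p_g$, which converges weakly to $ap$ by continuity of translations. Thus
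$$\iint a\rho|\hat\phi|^2\le\liminf\int a\Lambda_g.$$
Shrinking the support of $\phi$ and applying Fatou's lemma proves (3). ∎

## Appendix B. Proof of Theorem 1

In the Euclidean case, let $\mathcal D=\Omega\times\Omega$. On the torus, lift all maps and kernels to $\mathbb R^n$ and let $\mathcal D=\{(x,y):x\in[0,1]^n,\ y-x\in[-\frac12,\frac12]^n\}$. For a length $0<\ell\le C$, define
$$U^\ell(x,v)=(\ell^n/r)^{1/2}P(x,x+\ell v)$$
when $(x,x+\ell v)\in\mathcal D$, and zero otherwise. Then $\|U^\ell\|_2=1$ and $U^h=p_g$.

### B.1 Two lemmas

**Lemma 2** (Averaging). Let $T\subset\mathbb R^q$ be a box and $b\in L^\infty(T)$. Let $Z\subset\mathbb R^d$ lie in a ball of radius $B$, and let $Z'$ be its $\delta$-neighborhood. Let $Y(\theta,z)\in\mathbb R^{d\times q}$ have $C^1$ norm at most $B$ on $T\times Z'$. Suppose that, for some $c,\varepsilon>0$,
$$\operatorname{meas}\{\theta:\|Y(\theta,z)^\top\zeta\|\le2c\}\le\varepsilon^2\qquad(z\in Z,\ \|\zeta\|=1). \tag{7}$$
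If $W\in L^2(T\times Z')$ solves $\nabla_\theta W=Y^\top\nabla_zW$, then $\bar W=\int bW\,d\theta$ is within $C\varepsilon\|W\|_2$, in $L^2(Z)$, of a function with $C^1$ norm at most $C'\|W\|_2$. The constant $C$ depends only on $\|b\|_\infty$, and $C'$ only on $b,T,B,\delta,c,\varepsilon$ and $d$.

*Proof.* At a cost of $\varepsilon\|W\|_2$, replace $b$ by a smooth function supported inside $T$ with no larger supremum. Choose smooth cutoffs $\psi_a$, supported within a distance $\eta<\delta$ of points $z_a\in Z$, such that $\sum\psi_a^2\le1$ with equality on $Z$. Their number and derivatives can be bounded in terms of $\eta$ and $B$.

Put $W_a=\psi_aW$ and $Y_a=Y(\theta,z_a)$. For each column $Y^i$,
$$\partial_{\theta_i}W_a=Y_a^i\cdot\nabla W_a+\operatorname{div}\big((Y^i-Y^i_a)W_a\big)-W\operatorname{div}(\psi_aY^i).$$
Take the Fourier transform in $z$ and set $y=Y_a^\top\zeta/\|\zeta\|$. This gives
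$$\nabla_\theta\hat W_a=2\pi i\|\zeta\|(y\hat W_a+E_a)+R_a,$$
where $\|E_a\|_2\le C_B\eta\|W_a\|_2$ and $\|R_a\|_2\le C_\eta\|W\|_2$.

Let $\beta(y)\in[0,1]$ be smooth, equal to one for $\|y\|\le c$ and to zero for $\|y\|\ge2c$. Then
$$\hat W_a=\beta(y)\hat W_a+\frac{(1-\beta(y))y^\top}{\|y\|^2}\Big(\frac{\nabla_\theta\hat W_a-R_a}{2\pi i\|\zeta\|}-E_a\Big).$$
Multiply by $b$ and integrate in $\theta$. Use Cauchy–Schwarz and (7) on the first term, and integrate the derivative by parts. The part of $\psi_a\bar W$ with frequencies above $N$ then has norm at most
$$\big(\|b\|_\infty\varepsilon+C_B\|b\|_2\,\eta/c\big)\|W_a\|_2+C_{\eta,c,b}\|W\|_2/N.$$

On $Z$ we have $\bar W=\sum\psi_a(\psi_a\bar W)$. Also $\|\sum\psi_a\phi_a\|_2^2\le\sum\|\phi_a\|_2^2$ for any $\phi_a$, and $\sum\|W_a\|_2^2\le\|W\|_2^2$. Choosing $\eta$ small and then $N$ large bounds the total high-frequency part by $C\varepsilon\|W\|_2$. The remaining frequencies satisfy the $C^1$ bound by Cauchy–Schwarz. ∎

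**Lemma 3** (Selection of the scale). Let $S=\{a\le\|v\|<L\}$ with $a\ge0$, and let $\|\varphi\|_{C^1}\le1$. For every small $\kappa>0$,
$$\Big|\int_SU^\ell\varphi\Big|\le C\sqrt\kappa\,\|U^\ell\|_{L^2(S)}+C\kappa^{-n}\min(\ell/h,h/\ell)^{n/2},$$
where $C$ depends on $L$ but not on $a$ or $\ell$.

*Proof.* Cauchy–Schwarz gives $\int|P(x,x+\ell v)|\,dx\le r$. Hence the integral is at most $C(r\ell^n)^{1/2}=C(\ell/h)^{n/2}$.

For the other bound, tile a bounded box containing $\mathcal D$ by products $Q\times Q'$ of cubes of side $\kappa\ell$. Keep the products that lie in $S$, and on the torus also in $\mathcal D$. There are at most $C\kappa^{-2n}\ell^{-n}$ of them, and the omitted region has $(x,v)$-measure $O(\kappa)$. Discarding that region and replacing $\varphi$ by a constant on each product costs $C\sqrt\kappa\|U^\ell\|_{L^2(S)}$.

Since $P$ is a projection, $|\iint_{Q\times Q'}P|\le(\kappa\ell)^n$. Each product therefore contributes at most $(r\ell^n)^{-1/2}(\kappa\ell)^n$. Their sum is at most $C\kappa^{-n}(h/\ell)^{n/2}$. ∎

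### B.2 Completion of the proof

*Step 1: expansion of the loss.* Define
$$C_r(s)=\frac1r\int_0^1\operatorname{tr}(M_t^\top M_{t-\tau s})\,dt=\frac1r\int_0^1\!\iint_{\mathcal D}P(x,y)P(f_t(x),f_{t-\tau s}(y))\,dx\,dy\,dt .$$
Since $\|M_t\|_F^2\le Cr$, shifting the time interval by $O(\tau)$ costs $O(\tau)$. Expanding (1) gives
$$\mathcal L(g,\tau)=\int\sigma\Lambda_g-\int_{-1}^1\gamma(s)C_r(s)\,ds+O(\tau), \tag{8}$$
where $\gamma(s)=2\nu(s)-\int\nu(s+s')\nu(s')\,ds'$.

We show, for every bounded $\gamma$, that $\int\gamma C_r$ tends to zero when $\lambda=\infty$, and otherwise to
$$\int\gamma(s)\int_0^1\!\iint p(x,v)\,p\big(f_t(x),Df_t(x)(v-\lambda sX_t(x))\big)\,dv\,dx\,dt\,ds. \tag{9}$$

*Step 2: transport equations.* Set
$$W^\ell(t,s,x,v)=(\ell^n/r)^{1/2}P\big(f_t(x),f_{t-\tau s}(x+\ell v)\big).$$
For any $\ell$, the contribution of a set of pairs to $C_r(s)$ is the integral of $U^\ell W^\ell$ over $t$ and the corresponding $(x,v)$. By the chain rule, $\partial_tW^\ell=Y^1\cdot\nabla W^\ell$ and $\partial_sW^\ell=Y^2\cdot\nabla W^\ell$, where
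$$Y^1=\Big(X_t(x),\frac{X_{t-\tau s}(x+\ell v)-X_t(x)}\ell\Big),\qquad Y^2=\Big(0,-\frac\tau\ell X_{t-\tau s}(x+\ell v)\Big).$$
For $P\in L^2$ these equations hold in distributions, by approximation.

We use the following consequence of compactness. If a continuous family of functions, indexed by a compact set, has null zero sets, then the measures of the sets where their norms are at most $2c$ tend to zero uniformly as $c\to0$.

*Step 3: negligible distances.* Fix $\varepsilon>0$ and then a large $L$. Retain the *core* $\|x-y\|<L\tau$, which is empty if $\tau=0$. If $\lambda=0$, also retain the *annulus* $h/L\le\|x-y\|<Lh$. Divide the remaining pairs into dyadic shells $\ell/2\le\|x-y\|<\ell$, truncated where they meet a retained region. For large $r$, every shell satisfies
$$\tau/\ell\le1/L,\qquad\min(\ell/h,h/\ell)\le C/L.$$

On a shell, $Y^1$ is bounded in $C^1$ and differs by $O(1/L)$ from
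$$\big(X_t(x),[X_t(x+\ell v)-X_t(x)]/\ell\big).$$
This field extends continuously to $(X_t(x),DX_t(x)v)$ at $\ell=0$. By Assumption 1 and compactness, (7) holds with $\theta=t$, for each fixed $s$, once $L\ge L_0(\varepsilon)$. The constant $c$ depends only on $\varepsilon$.

Let $u_\ell$ be the norm of $U^\ell$ on the shell. Let $w_\ell$ be the norm of $W^\ell$ in $(t,x,v)$ on a fixed small neighborhood of the shell. These neighborhoods have bounded overlap in the original variables, and composition with $f_t$ is bounded on $L^2$. Hence $\sum u_\ell^2\le1$ and $\sum w_\ell^2\le C$.

Apply Lemma 2, and then Lemma 3 with $C'\sqrt\kappa\le\varepsilon$. The shell contributes at most
$$w_\ell\big(C\varepsilon u_\ell+C_\varepsilon\min(\ell/h,h/\ell)^{n/2}\big).$$
By Cauchy–Schwarz and summation of a geometric series, all shells together contribute at most
$$C\varepsilon+C_\varepsilon L^{-n/2}. \tag{10}$$

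*Step 4: retained distances.* On the core, take $\ell=\tau$, $\theta=(t,s)$ and $b=\gamma$. The two fields converge to
$$(X_t,\ DX_t\,v-s\,\partial_tX_t)\quad\text{and}\quad(0,-X_t).$$
Let $\zeta=(\alpha,\beta)\ne0$. If $\beta\ne0$, its pairing with the second field is nonzero for almost every $t$. If $\beta=0$, the same holds for the first field. So (7) holds for arbitrarily small $\varepsilon$ when $r$ is large. By Lemma 2, the averages $\iint\gamma W^\tau dt\,ds$ are precompact in $L^2$ on the core.

On the annulus, take $\ell=h$ and $\theta=t$. Here $\tau/h\to0$, so $Y^1\to(X_t,DX_t\,v)$ with $v\ne0$. Assumption 1 and Lemma 2 again give precompactness, for each $s$.

In both cases $W^\ell=U^\ell\circ\Phi_r$, with $U^\ell$ extended periodically in $x$ on the torus, and
$$\Phi_r(x,v)=\big(f_t(x),[f_{t-\tau s}(x+\ell v)-f_t(x)]/\ell\big).$$
These maps converge in $C^1$ to the local diffeomorphism $(f_t,Df_t(v-\mu sX_t))$, where $\mu=\lim\tau/\ell$. A change of variables in the test function shows that weak limits commute with this composition. The averages therefore converge strongly, and we may pass to the limit in their pairing with $U^\ell$.

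- If $0<\lambda<\infty$, then $U^\tau\rightharpoonup\lambda^{n/2}p(x,\lambda v)$. The core gives (9) restricted to $\|v\|<L\lambda$.
- If $\lambda\in\{0,\infty\}$, then $U^\tau\rightharpoonup0$ by Lemma 3. The core gives zero.
- If $\lambda=0$, the annulus gives (9) restricted to $1/L\le\|v\|<L$.

Let $r\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. Since $p\in L^2$, the bound (10) proves the claim of Step 1.

*Step 5: evaluation.* By (2) and Plancherel's theorem, the $v$-integral in (9) equals
$$J_t\int\rho\,(\rho\circ F_t)\cos(2\pi\lambda s\,\xi^\top X_t)\,d\xi.$$
For the function $\gamma$ in (8), $\int\gamma(s)\cos(2\pi s\omega)\,ds=G(\omega)$. Hence (9) is $\mathcal G_\lambda(\rho)$. Taking instead $\gamma(s)=\int\nu(s+s')\nu(s')\,ds'$ proves the assertion about $\|A_t\|_F$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The map $F_t$ preserves volume locally and has bounded multiplicity. Since $G$ is bounded, $\mathcal G_\lambda$ is continuous on $L^2$. Consequently $\mathcal J_\lambda$ is continuous on $\mathcal A_K$ in the $L^1$ norm.

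*Construction.* First let $\rho=\sum_Q\mathbf 1_Q(x)\rho_Q(\xi)\in\mathcal A_K$, with finitely many disjoint cubes $Q\subset\Omega$ of side $b$. Suppose each $\rho_Q$ is a compactly supported step function with $\int\rho_Q<K$. Because $0\le\rho_Q\le1$, there are symmetric sets $\Xi_Q\subset b^{-1}\mathbb Z^n$, with $h\Xi_Q$ bounded, such that
$$(h/b)^n\sum_{\xi\in\Xi_Q}\delta_{h\xi}\rightharpoonup\rho_Q\,d\xi.$$
Use the normalized sines and cosines on $Q$ with these frequencies. There are $r+o(r)$ functions in total. Add or delete $o(r)$ of them to obtain exactly $r$. When $x$ and $x+hv$ lie in $Q$,
$$p_g(x,v)=(h/b)^n\sum_{\xi\in\Xi_Q}e^{2\pi ih\xi^\top v}+o(1).$$
Thus the density is $\rho$, and $\Lambda_g\to\int\rho\,d\xi$ uniformly. Theorem 1 gives the limiting loss $\mathcal J_\lambda(\rho)$.

Such step functions are $L^1$-dense in $\mathcal A_K$. To see this, mix $\rho$ with a small multiple of $\mathbf 1_{\Omega\times[-1/2,1/2]^n}$, which makes the leverage bound strict. Truncate in frequency, average over small cubes, and discard the cubes that meet $\partial\Omega$. Restore the small lost mass evenly at unused frequencies. A diagonal argument now realizes every $\rho\in\mathcal A_K$ and proves the upper bound.

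*Lower bound.* Take dictionaries with $\Lambda_g\le K$. Pass to a subsequence along which the loss converges and a density $\rho$ exists, and put $\varrho=\int\rho\,d\xi$. The mass of $\rho$ may be less than one. Given $\varepsilon>0$, we choose a bounded $e\ge0$, carried by a set where $\varrho$ is bounded, such that
$$\int(\varrho+e)=1,\qquad\varrho+e\le K,\qquad\int\sigma(\varrho+e)\le\liminf\int\sigma\Lambda_g+\varepsilon.$$

If $K<\infty$, pass to a weak-star limit $\Lambda$ of $\Lambda_g$ and take $e=\Lambda-\varrho$. This is nonnegative by (3). If $K=\infty$, apply (3) to $a=\sigma-\operatorname{ess\,inf}\sigma$, and place the missing mass on a set where $a\le\varepsilon$ and $\varrho$ is bounded.

For large $N$, the function
$$\rho_N=\rho+e(x)\frac{(1-\rho)\mathbf 1_{\{\|\xi\|\le N\}}}{\int_{\|\xi\|\le N}(1-\rho)\,d\xi} \tag{11}$$
belongs to $\mathcal A_K$, and $\rho_N\to\rho$ in $L^2$. Theorem 1 gives $\lim\mathcal L\ge\lim_N\mathcal J_\lambda(\rho_N)-\varepsilon\ge\mathcal L_\lambda^*(K)-\varepsilon$. This proves Theorem 2.

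For Corollary 1, the case $\lambda=\infty$ follows from Lemma 1 and Theorem 1. If $\lambda<\infty$, let $\rho$ be the indicator of $\Omega$ times a small ball of frequencies. Then $\mathcal G_\lambda(\rho)>0$, because $G$ is continuous and $G(0)=1$. Complete $\rho$ by (11) with constant $e$ and large $N$, and apply the construction. ∎

## Appendix D. Proof of Theorem 3

A change of variables gives
$$\mathcal J_0(\rho)=\int_0^1\!\iint J_t\,(\rho\circ F_t)(1-\rho). \tag{12}$$
For $\rho=\mathbf 1_R$, this is the first objective in (5).

For any $\rho\in\mathcal A_K$, the function $m(x,\xi)=\int_0^\infty\rho(x,s\xi)s^{n-1}ds$ is feasible for the second problem. For $a,b\in[0,1]$ we have $a(1-b)\ge(a-b)_+$. Integrating along rays shows that (12) is at least the objective of $m$.

Conversely, given a feasible $m$, let $R=\{nm>1\}$. Then $\mathbf 1_R\in\mathcal A_K$. On each ray, $R$ and $F_t^{-1}(R)$ are intervals starting at zero, with radial masses $m$ and $m\circ F_t$. The two objectives are therefore equal, which proves (5).

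Now let $\Omega=\mathbb T^n$ and suppose that $\mathcal L_0^*(\infty)=0$. Each $f_t$ is onto, so $\sigma\ge c>0$. Take dictionaries with $\mathcal L(g_r,0)\to0$ and density $\rho$. Theorem 1 and (3), with $a=\sigma-c$, give
$$0\ge\mathcal J_0(\rho)+c\Big(1-\iint\rho\Big).$$
Both terms are nonnegative. Hence $\iint\rho=1$, and (12) implies $\rho\circ F_t\le\rho$ almost everywhere. Since $F_t$ is onto and locally preserves volume, equality holds.

By (2), $p(x,v)=|\det Df_t|\,p(f_t(x),Df_t\,v)$. Put $q(x,v)=p(x,v)/p(x,0)$, with $q=0$ where $p(x,0)=0$. This bounded function satisfies $q(f_t(x),Df_t\,v)=q(x,v)$. Differentiating in $t$, in distributions, gives
$$(X_t,DX_t\,v)\cdot\nabla q=0.$$
By Assumption 1 these fields span $\mathbb R^{2n}$ wherever $v\ne0$. So $q$ is constant on each component of $\{v\ne0\}$. However, for $x$ in a set of positive measure, $q(x,v)\to1$ as $v\to0$, while $q(x,v)\to0$ as $\|v\|\to\infty$ by the Riemann–Lebesgue lemma. This is a contradiction. ∎

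## Appendix E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have $X_t(x)=Y(x-t)$, where $Y(z)=(1+a\cos2\pi z)^{-1}-1$. This analytic function has nonzero Fourier coefficients of orders zero and one. Hence two distinct translates of $Y$ are linearly independent, as are $Y$ and $Y'$. This verifies Assumption 1.

With $\varrho(x)=2m(x,1)$, the objective in (5) is
$$\int_0^1\!\int_0^1\frac{\big(\varrho(f_t(x))f_t'(x)-\varrho(x)\big)_+}{f_t'(x)}\,dx\,dt.$$
It is convex in $\varrho$. It is also invariant under translations of $\varrho$, because $f_{t+c}(x+c)=f_t(x)+c$. Averaging over translations shows that $\varrho=1$ is optimal, and this corresponds to the Fourier dictionary. The value is
$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{a\cos\theta}{1+a\cos\theta}\,d\theta=\frac12-\frac{\arccos a}{\pi\sqrt{1-a^2}}.\qquad∎$$

*Proof of Proposition 2.* We use (6). Identify a pair of directions $\pm\xi$ with the line $\ker\xi^\top$, which is transported by $Df_t$. Let $\theta$ be its slope in the eigenbasis, with $\theta=0$ the unstable line. For $|\theta|\le1$,
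$$\theta\mapsto e^{-2\chi}\big(\theta+t\,c(x)\big)+O(t|\theta|+t^2), \tag{13}$$
where $c$ is an off-diagonal entry of $DX_0$. The inverse maps act in the same way on $1/\theta$, with $c$ replaced by a nonzero multiple of the other entry composed with $f_0^{-1}$.

For the upper bound, let $m$ be uniform in $x$, in the sign of $\theta$, and in $u=\log|\theta|\in[-H,H]$, where $H=\log(1/\delta)-\log\log(1/\delta)$. For $t\le\delta$, the map in $u$ is $u\mapsto u-2\chi$, up to an error whose value and derivative are $O(\delta e^{|u|})$. The map in $x$ preserves area. Hence
$$d_{\rm TV}\big(m,(T_t)_*m\big)\le\frac{2\chi+O(\delta e^H)}{2H}=\frac{\chi+o(1)}{\log(1/\delta)}.$$

For the lower bound, consider measures $m=m_\delta$ whose objective $\varepsilon=\varepsilon_\delta$ tends to zero. Choose $t\le\delta$ with $d_{\rm TV}(m,(T_t)_*m)\le\varepsilon$. Set $\theta_0=1$ and $\theta_{j+1}=e^{-2\chi}\theta_j+C\delta$. By (13), $T_t$ maps $\{|\theta|\le\theta_j\}$ into $\{|\theta|\le\theta_{j+1}\}$. The mass of the first set therefore exceeds that of the second by at most $\varepsilon$. For a large constant $B$, iteration gives
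$$m\{|\theta|\le1\}\le m(E)+\varepsilon\Big(\frac{\log(1/\delta)}{2\chi}+1\Big),\qquad E=\{|\theta|\le B\delta\}. \tag{14}$$

We claim that $m(E)\to0$. For large $B$, every $T_t$ with $t\le\delta$ maps $E$ into itself. Hence the variation norm of $(T_t)_*(m|_E)-m|_E$ is at most $2d_{\rm TV}(m,(T_t)_*m)$. If the claim fails, rescale by $\vartheta=\theta/\delta$ and pass to a subsequence. The measures $m|_E$ converge to a nonzero, compactly supported measure that is invariant under
$$(x,\vartheta)\mapsto\big(f_0(x),e^{-2\chi}(\vartheta+s\,c(x))\big)$$
for almost every $s\in[0,1]$.

Comparing two values $s\ne s'$ shows invariance under the shear $\vartheta\mapsto\vartheta+(s-s')c(x)$. Compactness of the support forces $c=0$ on it. The $x$-marginal is invariant under $f_0$, so its support contains an entire orbit. This contradicts the hypothesis and proves the claim.

The same argument for the inverse maps bounds $m\{|\theta|\ge1\}$. Adding that bound to (14) gives $1\le o(1)+\varepsilon\log(1/\delta)/\chi$. ∎
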